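# THE OPTIMAL COST OF BLACK-BOX RARE-EVENT SIMULATION FOR CONVEX FUNCTIONALS OF REGULARLY VARYING RANDOM WALKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be the vector of the $n$ independent and identically distributed increments of a random walk, regularly varying with index $\alpha>2$ and with comparable left and right tails. We study the number of membership queries needed to estimate $P(X\notin K)$, on a prescribed scale $u$, for an arbitrary unknown closed convex set $K$. Two regimes are separated by the level $u_n^*=nP(|X_1|>\sqrt{n\log n})$. If $u\to0$ and $u/u_n^*\to\infty$, every algorithm needs $u^{-1+o(1)}$ queries in the worst case, which is essentially the cost of crude Monte Carlo. If $u$ is below a small multiple of $u_n^*$, we find the optimal cost up to constant factors. For Pareto-type tails it is $\min\{1/u,\,n^{1-1/\alpha}\}$. Thus, when $\alpha>2+\sqrt2$, the cost falls by a power of $n$ as the event becomes rarer. In the second regime the optimum is attained by an unbiased estimator that pools correlated crude Monte Carlo trials. It uses no change of measure, and it is strongly efficient when $u$ is an upper bound of the right order for the probability. For monotone convex sets these results allow a lighter left tail. We also extend pooling to a class of two-jump events of knock-in type.

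*Keywords:* Rare-event simulation; regularly varying; random walk; convex set; strong efficiency; group testing; query complexity

*2020 Mathematics Subject Classification:* Primary 65C05; 60G50; 68Q17. Secondary 60F10; 52A20

## 1. Introduction

We ask how much work it takes to estimate the probability of a rare event for a regularly varying random walk (RW) when nothing is known about the event except that its complement is convex. Work is measured by the number of times that the model is evaluated. As usual, an unbiased estimator is called strongly efficient if its second moment is at most a constant times the square of the target probability.

Efficient algorithms for heavy-tailed systems have mostly been designed one event at a time. Asmussen and Kroese (2006) and Dupuis *et al.* (2007) treated sums with a fixed or light-tailed number of terms. Blanchet and Liu (2008) let the number of terms grow. They constructed strongly efficient estimators for $P(S_n>b)$ in the range $b\ge n^{1/2+\varepsilon}$, and for the exercise probability of a knock-in option. Their method does not need exact asymptotics, but it does need a Lyapunov function adapted to the event. Murthy *et al.* (2014) obtained vanishing relative error for sums without state dependence. Chen *et al.* (2019), building on Rhee *et al.* (2019), covered a large class of path-dependent events that are fixed under fluid scaling. Their sampler takes as input the number of large jumps that the event requires and a lower bound on their sizes.

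A second line of work treats the model as a black box. Deo and Murthy (2021) proved logarithmic efficiency of a single transformation for asymptotically homogeneous losses. They allow dependent inputs and nonconvex losses, but the dimension is fixed. Arief *et al.* (2021) developed efficiency certificates for black boxes with light-tailed input. For an RW, the dimension grows together with the rarity of the event.

The paper of Blanchet and Liu (2008) thus leaves two questions. Can strong efficiency be had for a broad class of path-dependent events, with no analysis of the individual event? And is the boundary near $b=n^{1/2}$ a feature of one sampler, or a limit on all general-purpose methods? We answer both for events of the form $\{X\notin K\}$, where $X=(X_1,\dots,X_n)$ and $K$ is closed and convex. Examples are leaving a corridor with arbitrary barriers, a large drawdown, a large arithmetic average of the prices $e^{S_k}$, and a long critical path in an activity network.

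To describe the results, suppose that both tails of $X_1$ are asymptotic to multiples of $t^{-\alpha}$, with $\alpha>2$. An algorithm may ask whether points of its choice belong to $K$. Let $N(n,u)$ be the least number of such queries with which $\min\{P(X\notin K),u\}$ can be estimated within $u/4$, with probability $2/3$, for every $K$. We prove that

$$
N(n,n^{-\gamma})=
\begin{cases}
n^{\gamma+o(1)}, & 0<\gamma<\alpha/2-1,\\[2pt]
\Theta\big(n^{\min\{\gamma,\,1-1/\alpha\}}\big), & \gamma>\alpha/2-1.
\end{cases}
$$

For instance, if $\alpha=6$ then probabilities somewhat above $n^{-2}$ cost almost $n^2$ queries. Probabilities somewhat below $n^{-2}$, and all smaller ones, cost order $n^{5/6}$. This is fewer queries than there are increments. More precisely, the two regimes meet at $u\asymp nP(|X_1|>\sqrt{n\log n})$, the level that corresponds to $b\asymp\sqrt{n\log n}$ for sums. We do not determine the cost within a constant factor of this level. We are not aware of an earlier estimator that is strongly efficient uniformly over convex sets in growing dimension, or of an earlier lower bound for this problem that applies to all algorithms.

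The optimal algorithm has three ingredients. First, it creates about $1/u$ crude Monte Carlo trials that share their small increments and have independent large ones. Second, it tests many trials with one query, and examines them separately only when the test fails. Third, its analysis replaces the Lyapunov function by a depth function that is defined for every convex set and is never computed.

Several ideas are borrowed. Separating small from large increments is standard; see Murthy *et al.* (2014) and Chen *et al.* (2019). Two-stage pooled testing is due to Dorfman (1943). Sums with random signs over buckets come from data stream algorithms (Alon *et al.* (1999), Charikar *et al.* (2004)). Indeed, for a half-space our problem resembles the estimation of an $\ell_\alpha$ norm from linear measurements, where the exponent is $1-2/\alpha$ (Indyk and Woodruff (2005), Andoni *et al.* (2011)). Our concentration argument is an instance of the entropy method (Boucheron *et al.* (2013), Maurer (2012)). Hiding a small random modification of a convex body is a known route to oracle lower bounds (Brieden *et al.* (2001)).

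Section 2 contains the main theorems and the algorithm. Section 3 develops the depth function. Efficiency is proved in Section 4 and optimality in Section 5. Section 6 treats knock-in events.

## 2. A pooling approach

Throughout, $X_1,\dots,X_n$ are independent and identically distributed with mean 0 and unit variance, and $S_k=X_1+\dots+X_k$. The function $\bar F(t)=P(|X_1|>t)$ is regularly varying with index $-\alpha$, where $\alpha>2$. A set $K\subset\mathbb R^n$ is a *lower set* if $x\in K$ and $y\le x$ coordinatewise imply $y\in K$. Upper sets are defined similarly. We work in either of two settings, in which $\kappa>0$ is a constant.

**(M)** $P(X_1>t)\ge\kappa\bar F(t)$ for all $t\ge0$, and $\mathcal K_n$ is the class of nonempty closed convex lower sets.

**(C)** Both $P(X_1>t)$ and $P(X_1<-t)$ are at least $\kappa\bar F(t)$ for all $t\ge0$, and $\mathcal K_n$ is the class of all nonempty closed convex sets.

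Write $p(K)=P(X\notin K)$. An algorithm knows $n$, a level $u$, and the law of $X_1$. It may be randomized and adaptive, and it learns about $K$ only through queries of the form "is $x\in K$?". Fix $\varepsilon\in(0,1/4]$. We define $N(n,u)$ as the least $N$ for which some algorithm makes at most $N$ queries and returns $\hat p$ with

$$
P\big(|\hat p-\min\{p(K),u\}|\le\varepsilon u\big)\ge\tfrac23\qquad\text{for all }K\in\mathcal K_n. \tag{1}
$$

No assumption on the size of $p(K)$ is made here. Finally, set

$$
q(u)=\inf\{t\ge 0:\bar F(t)\le u\},\qquad D(n,u)=\frac{n\,q(u)}{q(u/n)},\qquad u_n^*=n\bar F\big(\sqrt{n\log n}\big).
$$

The function $q$ is regularly varying at 0 with index $-1/\alpha$. Hence $D(n,u)=n^{1-1/\alpha+o(1)}$ as $n\to\infty$, uniformly over small $u$. If $\bar F(t)\asymp t^{-\alpha}$ then $D(n,u)\asymp n^{1-1/\alpha}$. Also, $u_n^*=n^{1-\alpha/2+o(1)}$.

**Theorem 1.** *Assume (M) or (C).*

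(i) *There exist $c_0>0$ and $n_0$ such that, uniformly over $n\ge n_0$ and $0<u\le c_0u_n^*$,*
$$N(n,u)\asymp\min\{1/u,\ D(n,u)\}.$$

(ii) *If $u_n\to0$ and $u_n/u_n^*\to\infty$ then $N(n,u_n)=u_n^{-1+o(1)}$.*

(iii) *Assume (C) and that $X_1$ is symmetric. If $u_n\to0$ and $u_n\ge n^{-\gamma}$ for some $\gamma<\alpha/2-1$, then $N(n,u_n)\asymp1/u_n$.*

*The implied constants depend only on the law of $X_1$, on $\varepsilon$, and in (iii) on $\gamma$.*

The upper bound in (i) comes from the following algorithm. Its constants $A\ge1$ and $c_1\in(0,1]$ depend only on the law of $X_1$. They are specified in Sections 3 and 4.

**Algorithm 1.** The inputs are $n$ and a small level $u$. Write $D=D(n,u)$. If $uD>c_1$, return the crude Monte Carlo average $Z$ of $\lceil1/u\rceil$ independent trials. Otherwise set

$$
s=\frac{q(Au)}{80},\qquad \pi=\bar F(s),\qquad B=\Big\lceil\frac D{c_1}\Big\rceil,\qquad m=\Big\lceil\frac1{uB}\Big\rceil,\qquad M=mB .
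$$

(i) Draw $Y=(Y_1,\dots,Y_n)$ with independent coordinates, each distributed as $X_1$ given $|X_1|\le s$.

(ii) Form $M$ trials, independently given $Y$. In each trial, every coordinate of $Y$ is independently replaced, with probability $\pi$, by a fresh draw of $X_1$ given $|X_1|>s$. Write the $j$th trial as $Y+J^j$. Divide the trials into $B$ pools of size $m$.

(iii) **For** each pool **do**

  (a) Draw independent fair signs $\xi_j$ and query $Y+\sum_j\xi_jJ^j$, where the sum is over the pool. If this point is in $K$, the pool scores 0.

  (b) Otherwise *open* the pool: query its trials and let $R$ be the number that lie outside $K$. Trials without a replacement all equal $Y$ and need one query between them. If $R=0$, the pool scores 0.

  (c) If $R\ge1$, repeat the query in (a), with fresh signs each time, until the point is outside $K$. If this takes $T$ repetitions, the pool scores $RT$.

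(iv) **Return** $Z$, the total score divided by $M$.

When $uD\le c_1$ we have

$$
B\le2/u\qquad\text{and}\qquad 1/u\le M\le3/u. \tag{2}
$$

Each trial has the law of $X$. Therefore $p_y:=P(Y+J^1\notin K\mid Y=y)$ satisfies $E(p_Y)=p(K)$.

**Proposition 1.** *Let $uD\le c_1$. For every closed convex $K$,*

$$
E(Z\mid Y)=p_Y\qquad\text{and}\qquad \operatorname{var}(Z\mid Y)\le7\Big(up_Y+\frac{p_Y^2}{B}\Big).
$$

*Proof.* Condition on the trials of a pool. Let $R$ be the number outside $K$, whether or not the pool is opened. If $R=0$, the score is 0.

Suppose that $Y+J^j\notin K$, and put $w=\sum_{k\ne j}\xi_kJ^k$. By convexity, at least one of the points $Y+J^j\pm w$ is outside $K$. Since $w$ is symmetric and independent of $\xi_j$, the pool is opened with some probability $\omega\ge1/4$. The variable $T$ is geometric with parameter $\omega$. The score therefore has mean $R$ and second moment $R^2(2-\omega)/\omega\le7R^2$.

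Given $Y$, the pools are independent and $R$ is binomial with parameters $m$ and $p_Y$. Thus $E(Z\mid Y)=p_Y$ and $\operatorname{var}(Z\mid Y)\le7B(mp_Y+m^2p_Y^2)/M^2$. Now use (2). ∎

**Theorem 2.** *Assume (M) or (C). There exist $c_0>0$, $n_0$, and $C$, depending only on the law of $X_1$, such that the following holds for $n\ge n_0$ and $0<u\le c_0u_n^*$. Algorithm 1 is unbiased for every $K\in\mathcal K_n$. If $p(K)\le u$ then $E(Z^2)\le Cu^2$, and the expected number of queries is at most $C\min\{1/u,D(n,u)\}$. In particular, for each $c>0$, the estimator is strongly efficient uniformly over all $K\in\mathcal K_n$ with $cu\le p(K)\le u$.*

**Remark 1.** The $M$ trials contain only $Mn\pi=O(n)$ replacements on average, and their positions can be generated through geometric gaps. If a query is specified by its difference from $Y$, steps (i)–(iv) take $O(n)$ expected elementary operations apart from the queries, however small $u$ is.

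**Remark 2.** A suitable level can be found by search. With $\varepsilon=1/4$, an algorithm satisfying (1) distinguishes $p(K)\le u/4$ from $p(K)\ge u$. Suppose that $0<p(K)\le c_0u_n^*/4$. Doubling and then bisecting $k$ in $u=2^{-k}c_0u_n^*$ finds a level with $u/8<p(K)<u$ after $O(\log\log(1/p(K)))$ tests. A majority vote over $O(\log(j+1))$ runs in the $j$th test keeps the total error probability small.

**Remark 3.** Importance sampling from a law $Q$ that does not depend on $K$ needs order $\min\{1/u,n\}$ replications to reach variance $O(u^2)$. To see this, choose $z$ with $P(X_1>z)\asymp u$, let $G=\sum_i\mathbf 1(X_i>z)$, and let $\ell=dP/dQ$. The second moments for the $n$ sets $\{x_i\le z\}$ add up to $E(\ell G)$. By the Cauchy–Schwarz inequality, $E(\ell G)\ge(E\sqrt G)^2\asymp nu^2\min\{1/u,n\}$.

## 3. Regular variation and the depth of a convex set

From now on, $C$ denotes a constant that depends only on the law of $X_1$, unless stated otherwise, and that may change from line to line. The level $u$ is assumed small. We write

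$$
a=q(u),\qquad b=q(u/n),\qquad L=\log(1/u),
$$

so that $D=na/b$. We use $u/2\le\bar F(q(u))\le u$, together with the following forms of the theorems of Potter and Karamata (Bingham *et al.* (1987, Chapter 1)). There is a constant $C_0\ge1$ such that, for all $\lambda\ge1$,

$$
\bar F(t/\lambda)\le C_0\lambda^{\alpha+1}\bar F(t)\quad(t\ge0),\qquad \bar F(\lambda t)\le2\lambda^{-2}\bar F(t)\quad(t\text{ large}). \tag{3}
$$

Moreover,

$$
E(|X_1|^k;\,|X_1|>t)\le Ct^k\bar F(t)\qquad(k=1,2,\ t\text{ large}). \tag{4}
$$

We fix $A=300\,C_06^{\alpha+1}/\kappa$ and define

$$
\Theta=\Big\{\tau\in(0,\infty]^n:\ \sum_i\bar F(\tau_i)\le Au\Big\},\qquad \|v\|_\tau=\sum_i\frac{|v_i|}{\tau_i},
$$

with $\bar F(\infty)=0$ and $1/\infty=0$. Increasing the coordinates of an element of $\Theta$ keeps it in $\Theta$.

**Lemma 1.** (i) $\min\{a/b,\,nu\}\le Cu^{1/(\alpha+2)}$.

(ii) *Every $\tau\in\Theta$ satisfies $\min_i\tau_i\ge80s$ and $\sum_i\tau_i^{-k}\le Cn/b^k$ for $k=1,2$.*

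(iii) *For each $\delta>0$ there exist $c_0>0$ and $n_0$ such that $nL/b^2\le\delta$ whenever $n\ge n_0$ and $u\le c_0u_n^*$.*

*Proof.* (i) By (3), $u/2\le\bar F(a)\le C_0(b/a)^{\alpha+1}u/n$, so $(a/b)^{\alpha+1}\,nu\le Cu$. The left-hand side is at least $\min\{a/b,nu\}^{\alpha+2}$.

(ii) Since $\bar F(\tau_i)\le Au$, we have $\tau_i\ge q(Au)=80s$. The second bound in (3) then gives $(b/\tau_i)^k\le1+2\bar F(\tau_i)/\bar F(b)$. Sum over $i$ and use $\bar F(b)\ge u/(2n)$.

(iii) Write $b=w\sqrt{n\log n}$ and take $c_0<1$. Since $\bar F(b)\le c_0\bar F(\sqrt{n\log n})$, we have $w>1$, and (3) gives $w^{\alpha+1}\ge1/(C_0c_0)$. Also $1/u\le1/\bar F(b)\le Cb^{\alpha+1}$, so $L\le Cw\log n$. Hence $nL/b^2\le C/w$, which is at most $\delta$ for small $c_0$. ∎

We will need two inequalities of Fuk–Nagaev type; see Nagaev (1979). Let $\zeta_1,\dots,\zeta_n$ be independent and centered, with total variance at most $V$. For all $x,k,r,t>0$,

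$$
P\Big(\sum_i\zeta_i\ge x\Big)\le\sum_iP(\zeta_i>x/k)+\Big(\frac{ekV}{x^2}\Big)^k, \tag{5}
$$

$$
P\Big(\sum_i\zeta_i\ge x\Big)\le\sum_iP(\zeta_i>r)+\exp\Big(-tx+t^2V+e^{tr}\sum_iP(\zeta_i>1/t)\Big). \tag{6}
$$

The first is Bennett's inequality for the variables $\min\{\zeta_i,x/k\}$. The second is Chernoff's bound for $\min\{\zeta_i,r\}$, combined with $e^{t\min\{\zeta,r\}}\le1+t\zeta+t^2\zeta^2+e^{tr}\mathbf 1(\zeta>1/t)$.

Now fix $K\in\mathcal K_n$. For an interior point $x$ of $K$, let

$$
t_i(x)=\sup\{t\ge 0:\ x+te_i\in K\text{ and }x-te_i\in K\}\in(0,\infty],
$$

and write $t(x)=(t_1(x),\dots,t_n(x))$. The *depth* of $x$ is

$$
\rho(x)=\sup\{r\in(0,1]:\ t(x)/r\in\Theta\}>0 .
$$

At all other points of $\mathbb R^n$ we set $\rho(x)=0$. Depth 1 means, roughly, that a single jump from $x$ leaves $K$ with probability at most $Au$. The next lemma shows that the depth controls its own increments at every point, including points outside $K$.

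**Lemma 2.** *For every $x\in\mathbb R^n$ there is a $\tau=\tau(x)\in\Theta$ with the following properties.*

(i) *$|\rho(x+v)-\rho(x)|\le\|v\|_\tau$ for all $v\in\mathbb R^n$. In particular, $\rho$ is continuous.*

(ii) *If $\rho(x)<1$ then $\sum_i\bar F(\tau_i/2)>Au$.*

(iii) *There are signs $\sigma_i$, all equal to $+1$ under (M), such that $x+v\notin K$ whenever, for some $i$,*
$$\sigma_iv_i>2\tau_i\qquad\text{and}\qquad\sum_{j\ne i}|v_j|/\tau_j\le1 .$$

*Proof.* Suppose first that $x$ is interior. Put $r=\rho(x)$ and $\tau=t(x)/r$. Right-continuity of $\bar F$ gives $\tau\in\Theta$. If $r<1$, maximality of $r$ gives $\tau/2\notin\Theta$, which is (ii).

Let $g$ be the Minkowski functional of $K-x$. It is sublinear, $K-x=\{g\le1\}$, and $\max\{g(e_i),g(-e_i)\}=1/t_i(x)$. Hence $g(\pm v)\le\lambda:=\|v\|_\tau/r$, and for $t\ge0$,

$$
\frac t{t_i(x)}-\lambda\ \le\ \max\{g(v+te_i),\,g(v-te_i)\}\ \le\ \frac t{t_i(x)}+\lambda .
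$$

If $\lambda<1$, it follows that $x+v$ is interior and $t(x+v)\ge(1-\lambda)t(x)$. Whenever $x+v$ is interior, it also follows that $t(x+v)\le(1+\lambda)t(x)$. In all cases, $(1-\lambda)r\le\rho(x+v)\le(1+\lambda)r$, which is (i).

Choose $\sigma_i$ with $g(\sigma_ie_i)=1/t_i(x)$. Under (M) we may take $\sigma_i=1$, because $g(-e_i)=0$. For $v$ as in (iii),

$$
g(v)\ge g(v_ie_i)-g(v_ie_i-v)>\frac{2-1}{r}\ge1 .
$$

Suppose next that $x$ is not interior. There is a $w\ne0$ with $\langle w,z-x\rangle\le0$ for all $z\in K$. Under (M), necessarily $w\ge0$. Replace $w$ by its largest positive multiple for which $\tau:=(1/|w_i|)_i$ belongs to $\Theta$. This multiple exists because $\bar F$ is right-continuous and $Au<\bar F(0)$. Maximality gives (ii). Take $\sigma_i=1$ if $w_i\ge0$ and $\sigma_i=-1$ otherwise. Then every $v$ as in (iii) has $\langle w,v\rangle>1$, so $x+v\notin K$.

For (i), we need only consider the case in which $y=x+v$ is interior. Then $|w_i|\,t_i(y)\le-\langle w,v\rangle\le\|v\|_\tau$ for each $i$ with $w_i\neq0$. Hence $\|v\|_\tau>0$ and $t(y)\le\|v\|_\tau\,\tau$. Since $t(y)/\rho(y)\in\Theta$, we obtain $(\|v\|_\tau/\rho(y))\,\tau\in\Theta$. Maximality of $w$ now gives $\rho(y)\le\|v\|_\tau$. ∎

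## 4. Efficiency via entropy bounds

We first study the effect of the large increments when the small ones are held fixed. Condition on $Y=y$, let $\tau=\tau(y)$, and consider one trial $y+J$. Let $U_i$ be the absolute value of the new $i$th coordinate if that coordinate is replaced, and 0 otherwise. The $U_i$ are independent copies of $|X_1|\mathbf 1(|X_1|>s)$. Since $|y_i|\le s$,

$$
\|J\|_\tau\le\Lambda:=\sum_i\frac{2U_i}{\tau_i}.
$$

By (3) and (4), $\pi\le Cu$ and $E(U_i^k)\le Ca^ku$ for $k=1,2$. Lemma 1(ii) therefore provides a constant $C_1\ge1$, independent of $y$, $K$, and $c_1$, such that

$$
E(\Lambda)\le C_1uD,\qquad\operatorname{var}(\Lambda)\le C_1uD^2/n. \tag{7}
$$

We fix $c_1=1/(12C_1)$. In Lemma 3 and Proposition 2 we assume that $uD\le c_1$, so that $E(\Lambda)\le1/4$.

**Lemma 3.** *Let $y\in[-s,s]^n$.*

(i) *If $\rho(y)\ge1/2$ then $p_y\le P(\Lambda\ge1/2)\le Cu$.*

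(ii) *If $\rho(y)<1$ then $p_y\ge200u$.*

*Proof.* (i) If $y+J\notin K$ then $\rho(y+J)=0$, so $\Lambda\ge1/2$ by Lemma 2(i). Since $uD\le1$ and $a\le b$, we have $uD^2/n=uD\cdot a/b\le\min\{a/b,nu\}$. Thus $\operatorname{var}(\Lambda)\le Cu^{1/(\alpha+2)}$ by Lemma 1(i). Apply (5) with $x=1/4$ and $k=\alpha+2$, and then (3):

$$
P(\Lambda\ge1/2)\le\sum_i\bar F\Big(\frac{\tau_i}{8k}\Big)+Cu\le Cu .
$$

(ii) Let $E_i$ be the event that coordinate $i$ is replaced by a value $W$ with $\sigma_iW>3\tau_i$, and that $\sum_{j\ne i}2U_j/\tau_j\le1$. These events are disjoint, because $2U_i/\tau_i>6$ on $E_i$. Since $|y_i|\le s\le\tau_i$, Lemma 2(iii) shows that $y+J\notin K$ on $E_i$. By independence and Markov's inequality,

$$
P(E_i)\ge\tfrac34P(\sigma_iX_1>3\tau_i)\ge\tfrac34\kappa\bar F(3\tau_i).
$$

Using (3), Lemma 2(ii), and the choice of $A$, we obtain

$$
p_y\ge\frac{3\kappa}{4C_06^{\alpha+1}}\sum_i\bar F(\tau_i/2)\ge200u.\qquad∎
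$$

We call $K$ *deep* if $P(\rho(Y)=1)\ge1/2$. All trials share $Y$, so an unfavorable $Y$ could make all of them fail together. The next lemma shows that this is too unlikely to affect the variance. It is the one place where we need $u\le c_0u_n^*$ and not merely that $u$ is small. We postpone its proof to the end of the section.

**Lemma 4.** *There exist $c_0>0$ and $n_0$ such that, if $n\ge n_0$, $u\le c_0u_n^*$, and $K$ is deep, then $P(\rho(Y)<1/2)\le u^4$.*

We keep this value of $c_0$ and increase $n_0$ when needed.

**Proposition 2.** *Let $n\ge n_0$, $u\le c_0u_n^*$, and $uD\le c_1$.*

(i) *If $K$ is deep then $E(Z^2)\le Cu^2$, and the expected number of queries is at most $CD$.*

(ii) *If $K$ is not deep then $p(K)\ge100u$ and $P(Z\ge100u)\ge1/4$.*

*Proof.* (i) Lemmas 3(i) and 4 give $E(p_Y^2)\le Cu^2$. Proposition 1 then gives $E(Z^2)\le Cu^2$.

To count queries, first condition on $Y=y$ with $\rho(y)\ge1/2$, and consider one pool. Let $\Lambda^*$ be the sum of the $m$ independent copies of $\Lambda$ that belong to its trials. By (2), $mu\le3/B$, so (7) gives

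$$
E(\Lambda^*)\le\frac{3C_1D}B\le\frac14,\qquad\operatorname{var}(\Lambda^*)\le\frac{3C_1D^2}{Bn}\le\frac{CD}n .
$$

By Lemma 2(i), the pool can be opened only on the event $O=\{\Lambda^*\ge1/2\}$. Chebyshev's inequality gives $P(O)\le CD/n$. The number $G$ of replacements in the pool is binomial with mean $\mu=mn\pi\le Cn/D$. By the Cauchy–Schwarz inequality,

$$
E(G;\,O)\le\mu P(O)+\sqrt{\mu P(O)}\le C. \tag{8}
$$

Opening the pool costs at most $G+1$ queries, and step (c) costs at most 4 on average. The expected cost of a pool is therefore bounded, and the expected total is at most $CB\le CD$.

For any other $y$, the expected cost is at most $5B+M\le13/u$. By Lemma 4, these values of $y$ contribute at most $13u^3$.

(ii) By Lemma 3(ii), $p_Y\ge200u$ with probability at least $1/2$. Hence $p(K)\ge100u$. On that event, Proposition 1 and Chebyshev's inequality give

$$
P(Z<p_Y/2\mid Y)\le28\Big(\frac1{200}+\frac1B\Big)\le\frac12,
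$$

because $B\ge D\to\infty$ as $n\to\infty$. ∎

*Proof of Theorem 2.* If $uD>c_1$, the estimator is a crude average. It is unbiased, its second moment is at most $p(K)^2+up(K)$, and it uses at most $2/u\le2D/c_1$ queries. If $uD\le c_1$, unbiasedness follows from Proposition 1. When $p(K)\le u$, the set $K$ is deep by Proposition 2(ii), and Proposition 2(i) applies. ∎

*Proof of the upper bounds in Theorem 1.* The crude average of $\lceil3/(\varepsilon^2u)\rceil$ trials, truncated at $u$, satisfies (1). This follows from Chebyshev's inequality when $p(K)\le u$, and from stochastic monotonicity of the binomial law when $p(K)>u$. It remains to treat part (i) when $uD\le c_1$.

Run Algorithm 1 independently $k$ times, and return $\min\{\bar Z,u\}$, where $\bar Z$ is the average. If the total number of queries is about to exceed $C'kD$, stop and return $u$.

If $K$ is deep then, by Proposition 2(i), the probability of stopping is at most $C/C'$, and $P(|\bar Z-p(K)|>\varepsilon u)\le C/(k\varepsilon^2)$. If $K$ is not deep, the correct value is $u$. This value is returned, whether or not the run is stopped, as soon as 1% of the $k$ replications would give $Z\ge100u$. By Proposition 2(ii), each does so with probability at least $1/4$. In both cases (1) holds when $C'$ and $k\varepsilon^2$ are sufficiently large constants. ∎

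It remains to prove Lemma 4.

*Proof of Lemma 4.* Put $f=1-\rho$. For $\tau\in\Theta$ let $\zeta_i=(|Y_1|+2)/\tau_i$, and define the nondecreasing function

$$
\Gamma(\lambda)=\sup_{\tau\in\Theta}\sum_iE\big(\zeta_i^2e^{\lambda\zeta_i}\big),\qquad\lambda\ge0 .
$$

For a positive variable $W$, write $\operatorname{Ent}(W)=E(W\log W)-E(W)\log E(W)$. We use two standard facts (Boucheron *et al.* (2013, Chapter 4)). First, the entropy of a function of independent variables is at most the sum of the expected entropies in the individual variables. Second, $\operatorname{Ent}(W)\le E(W\log(W/c)-W+c)$ for every $c>0$.

Let $y^{(i)}$ be $y$ with its $i$th coordinate replaced by a copy of $Y_1$, and let $h_i(y)=\operatorname{Ent}(e^{\lambda f(y^{(i)})})$. The second fact, with $c=e^{\lambda f(y)}$, gives

$$
h_i(y)\le e^{\lambda f(y)}E\,\psi\big(\lambda f(y^{(i)})-\lambda f(y)\big),\qquad\psi(w)=we^w-e^w+1\le\tfrac12w^2e^{|w|}.
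$$

Apply Lemma 2(i) at $y$, with the same $\tau(y)$ for all $i$. We obtain, for every $y$,

$$
\sum_i\mathbf 1(|y_i|\le2)\,h_i(y)\le\tfrac12\lambda^2\Gamma(\lambda)e^{\lambda f(y)}.
$$

Now $h_i(y)$ does not depend on $y_i$, and $P(|Y_i|\le2)\ge3/4$. Taking expectations and using the first fact,

$$
\operatorname{Ent}\big(e^{\lambda f(Y)}\big)\le\sum_iE\,h_i(Y)\le\lambda^2\Gamma(\lambda)E\big(e^{\lambda f(Y)}\big).
$$

This says that the derivative of $\lambda^{-1}\log E(e^{\lambda f(Y)})$ is at most $\Gamma(\lambda)$. Setting $\lambda_0=20L$ and integrating,

$$
\log E\exp\big(\lambda(f(Y)-Ef(Y))\big)\le\lambda^2\Gamma(\lambda_0),\qquad0\le\lambda\le\lambda_0. \tag{9}
$$

We next bound $\Gamma(\lambda_0)$. For small $u$ we have $s\ge2$, so Lemma 1(ii) gives $\zeta_i\le1/40$. Since $|Y_1|$ is stochastically smaller than $|X_1|$, we have $E(|Y_1|+2)^2\le9$ and $P(|Y_1|+2>t)\le C\bar F(t/2)$ for all $t\ge0$. Split each expectation according to whether $\zeta_i\le1/\lambda_0$. By Lemma 1(ii) and (3),

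$$
\sum_iE\big(\zeta_i^2e^{\lambda_0\zeta_i}\big)\le9e\sum_i\tau_i^{-2}+Ce^{\lambda_0/40}\sum_i\bar F\Big(\frac{\tau_i}{2\lambda_0}\Big)\le\frac{Cn}{b^2}+CL^{\alpha+1}u^{1/2}.
$$

By Lemma 1(iii), we can choose $c_0$ and $n_0$ so that $\Gamma(\lambda_0)\le1/(400L)$ and $L\ge1$.

Letting $\lambda\to0$ in (9) gives $\operatorname{var}f(Y)\le2\Gamma(\lambda_0)$. Since $K$ is deep, $f(Y)=0$ with probability at least $1/2$. Hence $(Ef(Y))^2\le2\operatorname{var}f(Y)\le1/100$. Finally, (9) with $\lambda=\lambda_0$ yields

$$
P(f(Y)>1/2)\le\exp\big(-\lambda_0/4+\lambda_0^2\Gamma(\lambda_0)\big)\le e^{-4L}.\qquad∎
$$

## 5. Lower bounds via hidden half-spaces

Each lower bound compares a known convex set with its intersection with a random half-space. The known set must be rarely exited. It must also exclude every query that would have a good chance of revealing the half-space.

**Lemma 5.** *Let $K_0\in\mathcal K_n$, and let $H\in\mathcal K_n$ be random, with both sets containing 0. Suppose that*

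$$
p(K_0)\le u/4,\qquad P(p(H)\ge u)\ge9/10,\qquad\sup_{x\in K_0}P(x\notin H)\le\theta .
$$

*Then $N(n,u)\ge1/(4\theta)$.*

*Proof.* Take an algorithm that makes at most $N$ queries and satisfies (1). Run it on $K_0$ and on $K_0\cap H$ with the same random numbers. The two runs agree unless a point queried in the first run lies in $K_0\setminus H$. These points are independent of $H$, so the runs differ with probability at most $N\theta$.

The first output is at most $u/2$ with probability at least $2/3$. The second is at least $3u/4$ with probability at least $3/5$. Hence $N\theta\ge2/3+3/5-1>1/4$. ∎

*Proof of the lower bound in Theorem 1(i).* We hide one coordinate. Let $z=q(2u/\kappa)$, so that $z\asymp a$ and $u\le P(X_1>z)\le2u/\kappa$. Put $H=\{x:x_j\le z\}$, where $j$ is uniform on $\{1,\dots,n\}$. For a large constant $C'$, put

$$
K_0=\Big\{x:\ \sum_i(x_i-z/2)^+\le\ell\Big\},\qquad\ell=C'(b+nua).
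$$

Both are closed convex lower sets. By (4), the sum $\sum_i(X_i-z/2)^+$ has mean at most $Cnua\le\ell/2$ and variance $V\le Cnua^2$. Since $(b+nua)^2\ge\max\{bnua,\,a^2\}$, Lemma 1(i) gives

$$
\frac V{\ell^2}\le\frac C{C'^2}\min\Big\{\frac ab,\,nu\Big\}\le\frac C{C'^2}\,u^{1/(\alpha+2)}.
$$

Apply (5) with $x=\ell/2$ and $k=\alpha+2$. Using $n\bar F(b)\le u$ and (3), we get

$$
p(K_0)\le n\bar F\Big(\frac{C'b}{2k}\Big)+\Big(\frac C{C'^2}\Big)^ku\le\frac u4
$$

if $C'$ is large enough. A point of $K_0$ has at most $2\ell/z$ coordinates above $z$. Lemma 5 therefore applies with $\theta=2\ell/(nz)\le C(1/D+u)$. ∎

All the sets in this proof satisfy $p(K)\le Cu$. The bound thus remains valid if such an upper bound is known in advance.

*Proof of the lower bound in Theorem 1(ii).* We hide the sum over a random set of times. Write $u=u_n$, and note that $L\to\infty$ and $L=O(\log n)$. Fix $\beta\in(0,1/3)$ and put

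$$
\delta=\frac{\beta^2}{27},\qquad\lambda=\sqrt{\frac{2L}{\delta n}},\qquad z=\frac{2(1-\beta)L}\lambda,\qquad\varphi(w)=\log(1-\delta+\delta e^w).
$$

Let $I$ contain each index independently with probability $\delta$, and define

$$
K_0=\Big\{x:\sum_i\varphi(\lambda x_i)\le(1+\beta)L\Big\},\qquad H=\Big\{x:\sum_{i\in I}x_i\le z\Big\}.
$$

Since $\varphi$ is convex and increasing, both are closed convex lower sets. For $x\in K_0$, Chernoff's bound over the choice of $I$ gives

$$
P(x\notin H)\le\exp\Big(-\lambda z+\sum_i\varphi(\lambda x_i)\Big)\le u^{1-3\beta}. \tag{10}
$$

We now bound $p(K_0)$. We have $|\varphi(w)|\le|w|$, $0\le\varphi(w)-\delta w\le w^2/8$, and $\varphi''(0)=\delta(1-\delta)$. Since $\lambda\to0$, dominated convergence gives

$$
nE\varphi(\lambda X_1)=(1-\delta+o(1))L,\qquad nE\big(\varphi(\lambda X_1)^2\big)=(2\delta+o(1))L .
$$

The centered variables $\zeta_i=\varphi(\lambda X_i)-E\varphi(\lambda X_i)$ satisfy $\zeta_i\le\lambda|X_i|$. Let $t=3/\beta$ and $\nu=(\alpha-2)/4$. Because $1/\lambda$ is at least of order $\sqrt{n/\log n}$, we have $\sum_iP(\zeta_i>1/t)\le n^{-\nu}$ for large $n$. Apply (6) with $x=\beta L$, $V=3\delta L$, and $r=(\nu/t)\log n$:

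$$
p(K_0)\le n\bar F(r/\lambda)+e^{-3L+L+1}.
$$

Here $r/\lambda$ is at least of order $\sqrt{n\log n}$. Thus $p(K_0)=O(u_n^*)+O(u^2)=o(u)$.

To bound $p(H)$, we use the elementary estimate

$$
\log P(S_m>z)\ge-(1+o(1))\frac{z^2}{2m}\qquad\text{if }\ z/\sqrt m\to\infty\ \text{ and }\ z/m\to0. \tag{11}
$$

To prove (11), fix $w>0$ and split the sum into $k=\lceil z^2/(mw^2)\rceil$ blocks whose lengths differ by at most 1. By the central limit theorem, each block sum exceeds $z/k$ with probability $\bar\Phi(w)+o(1)$, where $\bar\Phi$ is the standard normal tail. Multiply these probabilities and let $w\to\infty$.

Since $|I|/(\delta n)\to1$ in probability and $z^2/(2\delta n)=(1-\beta)^2L$, (11) shows that $P(p(H)\ge u)\to1$. Lemma 5 and (10) give $N(n,u)\ge u^{-(1-3\beta)}/4$ for large $n$, and $\beta$ is arbitrary. ∎

**Remark 4.** This proof uses only upper bounds on $\bar F$. If $X_1$ instead has finite moments of all orders, it gives $N(n,n^{-\gamma})=n^{\gamma+o(1)}$ for every $\gamma>0$. The saving in Theorem 1(i) is therefore due to the heavy tails.

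*Proof of the lower bound in Theorem 1(iii).* Write $u=u_n$ and define $z$ by $\bar\Phi(z)=2u$. Then $z\to\infty$ and $z^2\le2\gamma\log n$. Let $\xi$ be a vector of independent fair signs, and put

$$
K_0=\{x:\|x\|_2^2\le n+n/\log n\},\qquad H=\{x:\langle\xi,x\rangle\le z\sqrt n\}.
$$

For regularly varying tails with a finite moment of order above 2, one has $P(S_n>x)\sim\bar\Phi(x/\sqrt n)+nP(X_1>x)$ uniformly over $x\ge\sqrt n$ (Nagaev (1979, Theorem 1.9)). By symmetry, $p(H)=P(S_n>z\sqrt n)\ge u$ for large $n$.

Choose $\nu\in(0,1)$ with $2+2\nu<\alpha$. The variables $\min\{X_i^2,n\}$ have mean at most 1 and total variance $O(n^{2-\nu})$. By (5), with a large fixed $k$,

$$
p(K_0)\le2n\bar F\Big(\sqrt{\frac n{k\log n}}\Big)+O\big((n^{-\nu}\log^2n)^k\big)\le n^{1-\alpha/2+o(1)}=o(u).
$$

Pinelis (1994) proved that $P(\langle\xi,v\rangle\ge w)\le(2e^3/9)\bar\Phi(w)$ for $\|v\|_2\le1$ and $w>0$. For $x\in K_0$, this gives

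$$
P(x\notin H)\le\frac{2e^3}9\,\bar\Phi\Big(\frac z{\sqrt{1+1/\log n}}\Big)=O(\bar\Phi(z))=O(u),
$$

because $z^2/\log n$ is bounded. Lemma 5 completes the proof of Theorem 1. ∎

## 6. A path-dependent example with two jumps

The knock-in event of Blanchet and Liu (2008) requires a large fall and a large rise, and its complement is not convex. It can be handled by pooling the two directions separately and then pairing the results.

Assume (C). Let $K_+\in\mathcal K_n$ be a lower set, let $K_-\in\mathcal K_n$ be an upper set, and let $\mathcal E$ be any Borel set disjoint from $K_+\cup K_-$. We may query membership in each of the three sets. The target is $P(X\in\mathcal E)$.

**Algorithm 2.** Take $s$, $B$, $m$, $M$, and $Y$ as in Algorithm 1. Put $\pi_+=P(X_1>s)$ and $\pi_-=P(X_1<-s)$.

(i) Form $M$ *upward* trials. In each, every coordinate of $Y$ is replaced with probability $\pi_+$ by a draw of $X_1$ given $X_1>s$. Form $M$ *downward* trials in the same way, using probability $\pi_-/(1-\pi_+)$ and the law of $X_1$ given $X_1<-s$. All these choices are independent.

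(ii) Divide the upward trials into $B$ pools of size $m$. For each pool, query whether the coordinatewise maximum of its trials is in $K_+$. If it is not, open the pool as in Algorithm 1. Treat the downward trials likewise, using minima and $K_-$. Let $\mathcal R_+$ and $\mathcal R_-$ be the lists of trials found outside $K_+$ and $K_-$, respectively.

(iii) Let $X^{j,k}$ be downward trial $k$, overwritten with the replacements of upward trial $j$. **Return**

$$
Z'=\frac1{M^2}\sum_{j\in\mathcal R_+}\sum_{k\in\mathcal R_-}\mathbf 1(X^{j,k}\in\mathcal E).
$$

**Theorem 3.** *Assume (C). Let $n\ge n_0$, $u\le c_0u_n^*$, $uD(n,u)\le c_1$, and $p(K_\pm)\le u$. Then $Z'$ is unbiased for $P(X\in\mathcal E)$, $E(Z'^2)\le Cu^4$, and the expected number of queries is at most $CD(n,u)$.*

*Proof.* Each $X^{j,k}$ has the law of $X$. It lies coordinatewise between downward trial $k$ and upward trial $j$. Hence $X^{j,k}\in\mathcal E$ forces upward trial $j$ to be outside $K_+$ and downward trial $k$ to be outside $K_-$. By monotonicity, step (ii) finds all such trials. Thus $Z'$ is the average of the indicators over all $M^2$ pairs, and it is unbiased.

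Both sets $K_\pm$ are deep, by Proposition 2(ii). By Lemma 4, $Y$ has depth at least $1/2$ in both, except on an event of probability at most $2u^4$. On the exceptional event we use $Z'\le1$ and the bound $O(M^2)$ on the number of queries.

Now condition on a value of $Y$ outside that event. In either kind of trial, the absolute value of the replacement at a coordinate, taken to be 0 if there is none, is stochastically dominated by $U_i$. For downward trials this holds because $P(X_1<-t)\le(1-\kappa)\bar F(t)$ and $\pi_+\le\kappa$ for large $n$. The $\|\cdot\|_\tau$-distance from $Y$ to a pooled maximum or minimum is at most the sum of the distances to the trials of the pool. The bounds of Lemma 3(i) and (8) therefore apply.

It follows that step (ii) takes at most $CD$ queries on average. It also follows that $|\mathcal R_+|$ and $|\mathcal R_-|$ are independent binomial variables with means at most $CMu\le C$. Step (iii) takes $|\mathcal R_+||\mathcal R_-|$ queries, and $Z'\le u^2|\mathcal R_+||\mathcal R_-|$. Both claims follow. ∎

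**Example 1.** Assume (C), with each of the two tails regularly varying. Let $\eta_\pm>0$ and $-\eta_-<\mu<\eta_++\eta_-$. The down-and-in event is

$$
\mathcal E=\Big\{\min_{k\le n}(S_k+\mu k)\le-n\eta_-,\ \ S_n+\mu n>n\eta_+\Big\}.
$$

For small $c>0$, it is disjoint from both $K_-=\{\min_kS_k\ge-cn\}$ and $K_+=\{\max_k(S_n-S_k)\le cn\}$. It is known that $p(K_\pm)\asymp n\bar F(n)$ and $P(X\in\mathcal E)\asymp(n\bar F(n))^2$; see Blanchet and Liu (2008, Section 5) and Rhee *et al.* (2019). Take $u$ to be a large multiple of $n\bar F(n)$. Then $u/u_n^*\to0$ and $uD\le un\to0$. By Theorem 3, Algorithm 2 is strongly efficient and uses at most $n^{1-1/\alpha+o(1)}$ queries on average.
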